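# Stochastic Kernel PCA in the Spectral Norm: Iterated Shrinkage Nearly Matches the Matrix Chernoff and Bernstein Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Principal Component Analysis (PCA) can be trained without forming the $n\times n$ kernel matrix $K$, by averaging random unbiased estimates of $K$ and shrinking the singular values after every step. The known guarantee for this method is in the Frobenius norm, and is weak for eigenvalues far below the largest. We prove spectral guarantees that need no eigengap.

Let $K_\lambda$ be $K$ with its eigenvalues raised to at least the threshold $\lambda$, and suppose the estimates are positive semidefinite and at most $\mu K_\lambda$. After $\widetilde O(\mu/\varepsilon^2)$ iterations, with high probability, the last iterate plus $\lambda I$ lies between $(1-\varepsilon)K_\lambda$ and $(1+\varepsilon)K_\lambda$. Up to logarithms, this is worst-case optimal among all methods that see only the estimates, whatever their memory. If the estimates have constant rank, every iterate has rank $\widetilde O(d_\lambda+1)$, where $d_\lambda$ is the effective dimension of $K$. For general bounded estimates, we show that the spectral error matches the matrix Bernstein bound up to logarithms.

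## Introduction

Kernel PCA extracts nonlinear features from the leading eigenpairs of a kernel matrix $K$ (Schölkopf, Smola, and Müller 1998). When the number of examples $n$ is large, $K$ cannot be stored. One can then either keep a fixed low-rank approximation, whose size limits its accuracy, or refine a small solution iteratively.

Zhang et al. (2016) took the second route. They apply Stochastic Proximal Gradient Descent (SPGD) to a nuclear norm regularized problem whose solution $\widehat K$ encodes all eigenpairs of $K$ above a threshold $\lambda$. They prove that the squared Frobenius error is $\widetilde O(1/T)$ after $T$ iterations. This leaves open how much accuracy is lost by discarding information at every step. With random Fourier features, their bound certifies relative error $\varepsilon$ for an eigenvalue of order $\lambda$ only after about $(n/\lambda)^2/\varepsilon^2$ features. A method that stores all the features needs about $(n/\lambda)/\varepsilon^2$ (Avron et al. 2017).

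We show that the same algorithm attains the smaller count, up to logarithms. The difficulty is that shrinkage is not a contraction in the spectral norm, and it is applied $T$ times. Our analysis rests on the following observation:

> Within a suitable band of the spectrum of $K$, and after an averaging that costs only a constant factor, shrinkage cannot increase the squared error in the semidefinite order.

Logarithmically many bands cover the spectrum, and each can be followed separately through the whole run. The cost of combining them is therefore paid once.

For positive semidefinite (PSD) estimates bounded by $\mu K_\lambda$, this gives a multiplicative approximation of $K_\lambda$ (Theorem 1). We also bound the rank of the iterates for PSD estimates, so that memory grows only polylogarithmically with $1/\varepsilon$ (Theorem 2). For general bounded estimates and piecewise linear spectral regularizers, we obtain an additive spectral bound (Theorem 3). Finally, we show that accuracy of the running averages alone does not imply these rates (Proposition 2).

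## Related Work

We discuss earlier work on kernel PCA first, and then work on stochastic optimization.

### Kernel PCA

Random features (Rahimi and Recht 2008; Avron et al. 2017) and the Nyström method (Musco and Musco 2017) give multiplicative approximations of $K+\lambda I$. The Nyström method has the better dependence on $\varepsilon$, but the general memory bounds of both are polynomial in $1/\varepsilon$.

Streaming algorithms for linear PCA can also be applied. Their guarantees differ from ours as follows.

1. Frequent Directions (Ghashami et al. 2016) also shrinks singular values, and it handles adversarial streams. Its bound needs $\min_k\{k+\sum_{i>k}\lambda_i/(\varepsilon\lambda)\}$ stored vectors for additive error $\varepsilon\lambda$, where the $\lambda_i$ are the eigenvalues of $K$.
2. Oja's algorithm stores only the desired eigenvectors, which can be fewer vectors than we store. It has been analyzed with an eigengap (Jain et al. 2016; Huang, Niles-Weed, and Ward 2021) and without one (Allen-Zhu and Li 2017; Gu et al. 2026). These bounds involve an absolute noise level, such as a matrix variance or the sum of the top eigenvalues. Large eigenvalues thus weaken the guarantee for small ones.
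3. Recent refinements study averaging and inference for the leading eigenvector or subspace (Pham, Rinaldo, and Sarkar 2026; Xu and Li 2026).

We know of no earlier streaming guarantee that approximates $K_\lambda$ multiplicatively at nearly the matrix Chernoff rate (Tropp 2012) while storing $\widetilde O(d_\lambda+1)$ vectors.

### Stochastic Optimization

The analyses of SPGD by Zhang et al. (2015; 2016) extend that of Rakhlin, Shamir, and Sridharan (2012), and measure the noise in the Frobenius norm. They do not bound the rank of the iterates, which the 2015 paper poses as a question. Garber (2020) obtains low-rank projections under a warm start and a gap condition.

Even one shrinkage step has no dimension-free Lipschitz constant in the spectral norm (Kato 1973; Aleksandrov and Peller 2011), so a step-by-step perturbation argument is unavailable.

Several classical ideas enter our proofs. On PSD inputs, SPGD is a weighted matrix form of the queueing recursion of Lindley (1952), and squaring that recursion is the method of Kingman (1962). Lemma 1 uses the positivity of Cauchy matrices that underlies Lyapunov's equation (Bhatia 2007). Lemma 2 adapts the induction of Rakhlin, Shamir, and Sridharan. Theorem 2 is a matrix analogue of the space bound for lossy counting (Manku and Motwani 2002).

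## Algorithm

We describe the target, recall the iteration and its cost, and then state the guarantees. All proofs are in the supplementary material.

Throughout, $\|\cdot\|$ is the spectral norm, and scalar functions act on symmetric matrices through their eigenvalues. The letter $c$ denotes absolute constants, and $\widetilde O$ hides logarithmic factors in the parameters. We fix $\delta\in(0,1)$ and write
$$\ell=\log(3nT/\delta).$$

### Reformulation of Kernel PCA

Let $K\succeq0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. For $\lambda>0$, the shrinkage operator $\mathcal D_\lambda$ replaces each singular value $\sigma$ by $(\sigma-\lambda)_+$. Define
$$\widehat K=\mathcal D_\lambda[K],\qquad K_\lambda=\widehat K+\lambda I,\qquad d_\lambda=\sum_{i=1}^n\min(1,\lambda_i/\lambda).$$
The matrices $K_\lambda$ and $K$ have the same eigenpairs above $\lambda$.

We receive random matrices $\xi_1,\xi_2,\dots$, not necessarily independent, and write $\mathrm E_{t-1}$ for expectation given the past.

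**Assumption 1** *For some $\mu\ge1$ and all $t$, $\mathrm E_{t-1}[\xi_t]=K$ and $0\preceq\xi_t\preceq\mu K_\lambda$.*

Here are two examples, with $\lambda\le n$.

1. For a shift-invariant kernel with unit diagonal, one random Fourier component gives an unbiased PSD estimate of rank at most 2 and trace $n$. Hence $\mu=n/\lambda$ is valid.
2. For any kernel with $K_{ii}\le1$, let $\xi=nK\mathbf e_i\mathbf e_i^\top K$ with $i$ uniform. This estimates $K^2$, and we use the threshold $\lambda^2$. Since $(K_\lambda^{-1}K)^2\preceq K/\lambda$, we have $\xi\preceq(n/\lambda)K_\lambda^2$. The square root is operator monotone, so a $1\pm\varepsilon$ approximation of $K_\lambda^2$ yields one of $K_\lambda$.

### Optimization by Stochastic Proximal Gradient Descent

Starting from $Z_0=0$, the algorithm computes
$$Z_t=\mathcal D_{\eta_t\lambda}\big[(1-\eta_t)Z_{t-1}+\eta_t\xi_t\big],\qquad \eta_t=\frac2{t+1}.\tag{1}$$
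This is Algorithm 1 of Zhang et al. (2016), renumbered to omit its first step, which its second step erases.

Put $w_t=t(t+1)/2$ and $\bar\xi_t=w_t^{-1}\sum_{s\le t}s\,\xi_s$. For PSD estimates, $H_t=Z_t+\lambda I$ satisfies
$$H_t'=(1-\eta_t)H_{t-1}+\eta_t\xi_t,\qquad H_t=H_t'+L_t,\qquad L_t=(\lambda I-H_t')_+.\tag{2}$$
Since $0\preceq L_t\preceq\eta_t\lambda I$, multiplying by $w_t$ and summing gives
$$\bar\xi_t\preceq H_t\preceq\bar\xi_t+\lambda I,\qquad H_t\succeq\lambda I.\tag{3}$$
These bounds determine $H_t$ only up to a constant factor.

### Implementation Issues

Let $r_t=\operatorname{rank}(Z_t)$, and suppose each $\xi_t$ is given in factored form with rank at most $a$. The factored update of Avron et al. (2012) performs step $t$ in $O(n(r_{t-1}+a))$ space and $O(n(r_{t-1}+a)^2)$ time, apart from generating $\xi_t$. The cost is therefore governed by $r_t$, which Theorem 2 bounds.

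### Theoretical Guarantee

Our main result is a relative error bound for the last iterate.

**Theorem 1** *Suppose Assumption 1 holds and $T\ge c\mu\ell$. With probability at least $1-\delta$,*
$$(1-\varepsilon)K_\lambda\preceq Z_T+\lambda I\preceq(1+\varepsilon)K_\lambda,\tag{4}$$
*where*
$$\varepsilon=c\sqrt{\frac{\mu\ell}{T}\log\frac{T}{\mu\ell}}.$$

The bound involves neither $\lambda_1/\lambda$ nor any eigengap. It controls eigenvalues and eigenvectors at all scales above $\lambda$ simultaneously. Below, $\mathbf 1[\cdot]$ denotes a spectral projector.

**Corollary 1** *Suppose (4) holds with $\varepsilon\le1/2$, and let $H=Z_T+\lambda I$. The $i$-th eigenvalue of $H$ is within a factor $1\pm\varepsilon$ of $\max(\lambda_i,\lambda)$. For all $\kappa\ge\lambda$ and $\theta\in(0,1]$,*
$$\big\|\mathbf 1[H\ge(1+\theta)\kappa]\;\mathbf 1[K\le\kappa]\big\|\le 2\varepsilon/\theta,$$
*and the same holds with $H$ and $K$ exchanged.*

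The next theorem bounds the memory.

**Theorem 2** *Suppose $\xi_t\succeq0$ and $\mathrm E_{t-1}[\xi_t]=K$. Then $\mathrm E[r_t]\le4d_\lambda\log_2(2t)$ for every $t\ge1$. If also $\operatorname{rank}(\xi_t)\le a$ for all $t$, then with probability at least $1-\delta$,*
$$\max_{t\le T}r_t\le8(d_\lambda+a\ell)\log_2(2T).$$

In both examples above, relative error $\varepsilon$ therefore takes $\widetilde O(n/(\lambda\varepsilon^2))$ iterations and $\widetilde O(n(d_\lambda+1))$ memory beyond the data. Note that $d_\lambda=\operatorname{rank}(\widehat K)+\sum_{\lambda_i\le\lambda}\lambda_i/\lambda$. It is comparable to the target rank when the spectrum decays quickly, and can be much larger otherwise.

We next drop positivity and allow other regularizers. Let $h:\mathbb R\to\mathbb R\cup\{+\infty\}$ be closed, proper, convex and piecewise linear with finitely many pieces. Put
$$p_\eta(x)=\operatorname*{argmin}_z\ \tfrac12(z-x)^2+\eta h(z).$$
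The function $p=p_1$ is piecewise affine with slopes 0 and 1. Suppose it has $q\ge1$ breakpoints. For the regularizer $\operatorname{tr}h(Z)$, SPGD reads $Z_t=p_{\eta_t}((1-\eta_t)Z_{t-1}+\eta_t\xi_t)$, and its target is $p(K)$. This covers shrinkage, projection onto the PSD cone, and projection onto a spectral norm ball.

**Theorem 3** *Let $K$ and $\xi_t$ be symmetric, with $\mathrm E_{t-1}[\xi_t]=K$, $\|\xi_t-K\|\le b$ and $\|\mathrm E_{t-1}[(\xi_t-K)^2]\|\le v$, where $b>0$. Let $T\ge\ell$ and $\gamma=\sqrt{v\ell/T}+b\ell/T$. With probability at least $1-\delta$,*
$$\|Z_T-p(K)\|\le c\,\gamma\sqrt{q\log(2+\|K\|/\gamma)}.$$

Shrinkage commutes with the dilation $X\mapsto\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. So Theorem 3 also applies to (1) with nonsymmetric estimates, in dimension $2n$, when $v$ bounds both the row and the column variance.

For example, suppose $|K_{ij}|\le1$ and sample single entries uniformly, $\xi=n^2K_{ij}\mathbf e_i\mathbf e_j^\top$. Then $v=n^3$ and $b=2n^2$ are valid, and spectral error $\varepsilon n$ takes $\widetilde O(n/\varepsilon^2)$ iterations for $\varepsilon\le 1$. The Frobenius bound requires about $n^2/\varepsilon^2$. We make no claim about memory for such estimates.

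## Lower Bounds

The dependence on $\mu$ and $\varepsilon$ in Theorem 1 is optimal up to logarithms, even with unlimited memory.

**Proposition 1** *Let $\mu\ge2$, $0<\varepsilon\le1/4$ and $\delta<1/4$. Suppose a method sees only $\xi_1,\dots,\xi_T$ and achieves (4) with probability at least $1-\delta$ on every i.i.d. stream satisfying Assumption 1. Then $T\ge\frac{\mu}{18\varepsilon^2}\log\frac1{4\delta}$.*

One might hope to deduce Theorem 1 from the concentration of the averages $\bar\xi_t$. The following example rules this out.

**Proposition 2** *Let $\lambda=1$, $K=I$, $n\ge512$ and $T=4n^2$. There is a deterministic sequence with $0\preceq\xi_t\preceq2I$ and $\|\bar\xi_t-K\|\le t^{-1/2}$ for all $t\le T$, for which $\|Z_T-\widehat K\|\ge T^{-1/3}/128$.*

## Conclusions

On bounded unbiased streams, shrinking after every step matches the matrix Bernstein bound up to logarithmic factors. For PSD estimates it nearly matches the relative Chernoff bound, and with constant-rank estimates it stores only $\widetilde O(d_\lambda+1)$ vectors. The exact logarithmic factors remain open, as does the extension of Theorem 3 to all convex spectral regularizers.

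## Supplementary Material

Write $\{X,Y\}=XY+YX$ and $\zeta_t=\xi_t-K$.

We use the matrix Freedman inequality (Tropp 2011). Let $X_s$ be symmetric martingale differences of dimension at most $n$, with $\|X_s\|\le R$ and $\|\sum_s\mathrm E_{s-1}X_s^2\|\le\sigma^2$ almost surely. Then for $x>0$,
$$\Pr\Big[\lambda_{\max}\Big(\sum_sX_s\Big)\ge x\Big]\le n\exp\Big(-\frac{x^2/2}{\sigma^2+Rx/3}\Big).\tag{5}$$
Also, if $Y\succeq0$ and the orthogonal projectors $P_j$ sum to $I$, then
$$\|Y\|=\Big\|\sum_jY^{1/2}P_jY^{1/2}\Big\|\le\sum_j\|P_jYP_j\|.\tag{6}$$

### Two Lemmas

The anticommutator of two PSD matrices need not be PSD. The first lemma repairs this when one factor has a narrow spectrum.

**Lemma 1** *Let $B$ be symmetric with spectrum in $[x_0-\rho,x_0+\rho]$, where $\rho>0$. There is a linear map $\mathcal M$ with the following properties, for all $X\succeq0$ and all symmetric $D$.*

- *(a) $\mathcal M(X)\succeq X$. In particular, $\mathcal M$ preserves the semidefinite order.*
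- *(b) $\|\mathcal M(D)\|\le\frac43\|D\|$ and $\mathcal M(D)^2\preceq\frac43\mathcal M(D^2)$.*
- *(c) $\mathcal M(\{f(B),X\})\succeq0$ for every affine $f$ that is nonnegative on $[x_0-2\rho,x_0+2\rho]$.*

*Proof.* We may assume $x_0=0$ and $\rho=1$. Let $s$ have density $2e^{-4|s|}$, so that $\mathrm Ee^{sx}=16/(16-x^2)$ for $|x|<4$. Define
$$R=(I-B^2/16)e^{sB},\qquad\mathcal M(X)=\mathrm E[RXR].$$
Since $\mathrm ER=I$, we have $\mathcal M(X)-X=\mathrm E[(R-I)X(R-I)]\succeq0$. This is (a).

Let $x_i$ be the eigenvalues of $B$, and let $a_i=1-x_i^2/16$. In an eigenbasis of $B$, the map $\mathcal M$ multiplies entry $(i,j)$ by
$$\frac{16a_ia_j}{16-(x_i+x_j)^2}.$$
Thus $\mathcal M(I)\preceq\frac43I$, which gives the first part of (b). Applying $\mathcal M$ to each block of $\left(\begin{smallmatrix}D^2&D\\D&I\end{smallmatrix}\right)\succeq0$ preserves positivity. Replacing $\mathcal M(I)$ by $\frac43I$ and taking the Schur complement gives the second part.

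In (c), $f$ is a nonnegative combination of $2+x$ and $2-x$. The map $X\mapsto\mathcal M(\{2I\pm B,X\})$ multiplies entry $(i,j)$ by
$$\frac{16a_ia_j}{4\mp(x_i+x_j)}=16\int_0^\infty a_ie^{-u(2\mp x_i)}\,a_je^{-u(2\mp x_j)}\,du.$$
These numbers form a Gram matrix, so the Schur product theorem gives (c). ∎

We record a consequence of (a) and (b), which also holds when $\mathcal M$ is the identity. Let $\zeta$ be a random symmetric matrix. Let $D=D_1+D_2$ be symmetric, where $D_i=X_i\zeta X_i'$ with fixed matrices satisfying $\|X_i\|\|X_i'\|\le\alpha$. Since $D^2\preceq2D_1D_1^\top+2D_2D_2^\top$,
$$\|\mathcal M(D)\|\le3\alpha\|\zeta\|,\qquad\|\mathrm E[\mathcal M(D)^2]\|\le8\alpha^2\|\mathrm E\zeta^2\|.\tag{7}$$

**Lemma 2** *Let $1\le t_0\le T$ and $\varphi_t=\sqrt{v_0\ell/t}+b_0\ell/t+\gamma_0$. Let $\mathcal G_t$ be decreasing adapted events, and let $Q_t\succeq0$ be adapted matrices of dimension at most $n$, with $\|Q_{t_0}\|\le\varphi_{t_0}^2$ on $\mathcal G_{t_0}$. Suppose that for $t_0<t\le T$, on $\mathcal G_{t-1}$,*
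$$Q_t\preceq(1-\eta_t)Q_{t-1}+\eta_tD_t+\eta_t^2R_t+\eta_t\gamma_0\|Q_{t-1}\|^{1/2}I,\tag{8}$$
*where $D_t$ and $R_t$ are adapted and symmetric, and*
$$\mathrm E_{t-1}D_t=0,\qquad\|D_t\|\le b_0\|Q_{t-1}\|^{1/2},\qquad\|\mathrm E_{t-1}D_t^2\|\le v_0\|Q_{t-1}\|,$$
$$0\preceq R_t\preceq b_0^2I,\qquad\mathrm E_{t-1}R_t\preceq v_0I.$$
*Then $\Pr[\mathcal G_T\text{ and }\|Q_T\|>42^2\varphi_T^2]\le nTe^{-3\ell}$.*

*Proof.* Let $M=42$. Let $\mathcal E_s$ be the event that $\mathcal G_s$ holds and $\|Q_j\|\le M^2\varphi_j^2$ for all $t_0\le j\le s$. For $s>t_0$, define the martingale differences
$$X_s=\mathbf 1_{\mathcal E_{s-1}}\,s\big(D_s+\eta_s(R_s-\mathrm E_{s-1}R_s)\big).$$
Fix $t$ and put $u=t\varphi_t$. Then $b_0\le u/\ell$, $v_0t\le u^2/\ell$ and $\gamma_0t\le u$. Since $j\varphi_j$ increases with $j$, we have $s\|Q_{s-1}\|^{1/2}\le2Mu$ on $\mathcal E_{s-1}$ for $t_0<s\le t$. Using $s\eta_s\le2$ and $\ell\ge1$,
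$$\|X_s\|\le2Mb_0u+2b_0^2\le\frac{4Mu^2}{\ell},$$
$$\sum_{s\le t}\|\mathrm E_{s-1}X_s^2\|\le t(8M^2u^2v_0+8b_0^2v_0)\le\frac{16M^2u^4}{\ell}.$$
By (5), $\sum_{s\le t}X_s\preceq16Mu^2I$ except with probability $ne^{-3\ell}$. Assume this holds for every $t\le T$.

Recall that $w_s(1-\eta_s)=w_{s-1}$ and $w_s\eta_s=s$. On $\mathcal E_{t-1}$, multiplying (8) at time $s$ by $w_s$ and summing gives
$$w_t\|Q_t\|\le w_{t_0}\varphi_{t_0}^2+16Mu^2+2v_0t+2M\gamma_0tu\le21Mu^2.$$
Since $w_t\ge t^2/2$, we get $\|Q_t\|\le42M\varphi_t^2=M^2\varphi_t^2$. By induction, $\mathcal G_T$ implies $\mathcal E_T$. ∎

### Proof of Theorem 1

Scale so that $\lambda=1$, and put $\gamma=\sqrt{\mu\ell/T}\le1$. Obtain $A$ from $K$ by replacing every eigenvalue at most $1+\gamma$ by 1. Then
$$I\preceq A\preceq K_\lambda\preceq(1+\gamma)A.$$
Write $N=A-K$ and $\widetilde X=A^{-1/2}XA^{-1/2}$. Assumption 1 gives
$$0\preceq\widetilde\xi_t\preceq2\mu I,\qquad\widetilde K\preceq2I,\qquad\|\widetilde\zeta_t\|\le2\mu,\qquad\mathrm E_{t-1}\widetilde\zeta_t^{\,2}\preceq4\mu I.$$

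**Step 1: a constant-factor bound.** Let $t_0=\lceil210\mu\ell\rceil$. For $t\ge t_0$, apply (5) with both signs, $R=4\mu/t$, $\sigma^2=8\mu/t$ and $x=1/2$. It shows that $-A/2\preceq\bar\xi_t-K\preceq A/2$ except with probability $2ne^{-3\ell}$. In that case (3) gives
$$\tfrac14A\preceq\tfrac12(\bar\xi_t+I)\preceq H_t\preceq\bar\xi_t+I\preceq4A.$$
Let $\mathcal G_t$ be the event that $\frac14I\preceq\widetilde H_s\preceq4I$ for all $t_0\le s\le t$. Then $\Pr[\mathcal G_T]\ge1-2nTe^{-3\ell}$.

**Step 2: a matrix potential.** For $H\succ0$, define
$$Y(H)=(H-A)H^{-1}(H-A)=H-2A+AH^{-1}A.$$
Fix $t>t_0$. Abbreviate $H=H_{t-1}$, $H'=H_t'$, $L=L_t$, $\eta=\eta_t$, $U=H^{-1}$ and $\Delta=\xi_t-H$.

Since $1/x-1\ge1-x$ for $x>0$, (2) gives $H'^{-1}-H_t^{-1}\succeq L$. Hence
$$Y(H_t)\preceq Y(H')-(ALA-L).$$
The resolvent identity for $H'=H+\eta\Delta$ gives
$$Y(H')=Y(H)+\eta(\Delta-AU\Delta UA)+\eta^2AU\Delta H'^{-1}\Delta UA.$$
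Put $F=I-AU$, so that $F(H-A)=FHF^\top=Y(H)$. The conditional mean of $\Delta$ is $K-H=-N-(H-A)$. Its contribution to the first-order term is
$$F(K-H)+(K-H)F^\top-F(K-H)F^\top=-Y(H)-FKF^\top-(FN+NF^\top).$$
Dropping $-FKF^\top\preceq0$, we obtain
$$\begin{aligned}Y(H_t)\preceq{}&(1-\eta)Y(H)-\Phi\\&+\eta(\zeta_t-AU\zeta_tUA)+\eta^2AU\Delta H'^{-1}\Delta UA,\end{aligned}\tag{9}$$
where $\Phi=\eta(FN+NF^\top)+(ALA-L)$.

**Step 3: bands.** We partition the eigenvalues $x$ of $K$ into bands. For each band, with spectral projector $P$, we choose a map $\mathcal M$ acting on matrices on the range of $P$.

- *Upper bands.* Group the eigenvalues $x>1+\gamma$ by the dyadic interval $(\beta,2\beta]$ containing $(x-1)/(x+1)$. Let $B$ be the restriction of $(A-I)(A+I)^{-1}$ to the band. Since $NP=0$,
$$P\widetilde\Phi P=\big\{B,\ \tfrac12P(A+I)\widetilde L(A+I)P\big\}.$$
Lemma 1 with $x_0=3\beta/2$, $\rho=\beta/2$ and $f(x)=x$ gives $\mathcal M(P\widetilde\Phi P)\succeq0$.

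- *Lower bands.* Group the eigenvalues $x<1-\gamma$ by the dyadic interval containing $1-x$. Let $B$ be the restriction of $N$. Since $AP=P$,
$$P\widetilde\Phi P=\eta\{B,\ P(I-U)P\}.$$
As $U\preceq I$, Lemma 1 again gives $\mathcal M(P\widetilde\Phi P)\succeq0$.

- *The central band.* This consists of the eigenvalues with $|x-1|\le\gamma$, and $\mathcal M$ is the identity. Here $AP=P$, $\|NP\|\le\gamma$ and $FF^\top\preceq FHF^\top=Y(H)$. Therefore $\|P\widetilde\Phi P\|\le2\eta\gamma\|PY(H)P\|^{1/2}$.

The number $J$ of nonempty bands is at most $n$, and is $O(\log(2/\gamma))$.

**Step 4: concentration in a band.** Let
$$\widetilde Y_t=A^{-1/2}Y(H_t)A^{-1/2}=\widetilde H_t+\widetilde H_t^{-1}-2I,\qquad Q_t=\mathcal M(P\widetilde Y_tP),$$
and put $V=\widetilde H^{-1}$. By (9) and Step 3, (8) holds with $\gamma_0=2\gamma$ and
$$D_t=\mathcal M\big(P[(I-V)\widetilde\zeta_t+V\widetilde\zeta_t(I-V)]P\big),\qquad R_t=\mathcal M\big(PV\widetilde\Delta(\widetilde{H'})^{-1}\widetilde\Delta VP\big).$$

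On $\mathcal G_{t-1}$ we have $\|V\|\le4$ and $(I-V)^2\preceq4\widetilde Y_{t-1}$. Hence $\|P(I-V)\|\le2\|Q_{t-1}\|^{1/2}$ by Lemma 1(a). So (7) applies to $D_t$, conditionally on the past, with $\alpha=8\|Q_{t-1}\|^{1/2}$.

On the same event, $\widetilde{H'}\succeq(1-\eta)\widetilde H\succeq I/8$ and $\widetilde\Delta^2\preceq4\mu\widetilde\xi_t+32I$. Hence $0\preceq R_t\preceq c\mu^2I$ and $\mathrm E_{t-1}R_t\preceq c\mu I$. Finally, $\|Q_{t_0}\|\le3$ on $\mathcal G_{t_0}$.

Lemma 2 therefore applies with $v_0=b_0=c\mu$ for a sufficiently large $c$, and $\varphi_T=O(\gamma)$.

**Step 5: combining the bands.** The total failure probability is at most $(2n+n^2)Te^{-3\ell}\le\delta$. Outside the failure event, Lemma 1(a) and (6) give $\|\widetilde Y_T\|\le cJ\gamma^2$. Every eigenvalue $x$ of $\widetilde H_T$ satisfies $x\le4$ and $(x-1)^2/x\le\|\widetilde Y_T\|$. Thus $\|\widetilde H_T-I\|\le c\gamma\sqrt J$. Since $(1-\gamma)K_\lambda\preceq A\preceq K_\lambda$, this proves (4). ∎

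### Proof of Corollary 1

The eigenvalue claim follows from the Courant–Fischer theorem. The subspace claim is a standard relative perturbation argument (Li 1998), which we include.

By (4), the matrix $\Gamma=H^{-1/2}(H-K_\lambda)K_\lambda^{-1/2}$ has norm at most $\varepsilon/\sqrt{1-\varepsilon}\le\sqrt2\varepsilon$. Let $\Pi=\mathbf 1[H\ge(1+\theta)\kappa]$, $P=\mathbf 1[K\le\kappa]$ and $X=H^{1/2}\Pi PK_\lambda^{-1/2}$. Then
$$X-H^{-1}XK_\lambda=\Pi\Gamma P,\qquad\|H^{-1}XK_\lambda\|\le\frac{\|X\|}{1+\theta}.$$
Hence
$$\|\Pi P\|\le\frac{\|X\|}{\sqrt{1+\theta}}\le\frac{\sqrt{1+\theta}}{\theta}\|\Gamma\|\le\frac{2\varepsilon}\theta.$$
Exchanging $H$ and $K_\lambda$ replaces $\Gamma$ by $-\Gamma^\top$ and gives the other bound. ∎

### Proof of Theorem 2

Scale so that $\lambda=1$, and let $S_t=w_tZ_t$. Then
$$S_t=(S_{t-1}+t\xi_t-tI)_+=S_{t-1}+t\xi_t-tG_t,$$
where $G_t\succeq0$ has at least $r_t$ eigenvalues equal to 1.

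Let $\tau_k(X)$ be the sum of all but the $k$ largest eigenvalues of $X$. For $X,X'\succeq0$, Ky Fan's principle gives
$$\tau_k(X)+\tau_k(X')\le\tau_k(X+X')\le\tau_k(X)+\operatorname{tr}X'.$$
For a projector $P$ of corank $m$, interlacing gives $\tau_{k+m}(X)\le\tau_k(PXP)\le\tau_k(X)$.

**One window.** For a window $W=\{t_1+1,\dots,t_2\}$, define
$$\omega_W=\sum_{u\in W}u,\qquad\xi_W=\frac1{\omega_W}\sum_{u\in W}u\xi_u,\qquad d_W=\operatorname{tr}\min(\xi_W,1).$$
Let $P=\mathbf 1[\xi_W\le1]$ have corank $m$, so that $\operatorname{tr}(P\xi_W)=d_W-m$. The facts above give
$$\tau_k(PS_uP)+u(r_u-k-m)_+\le\tau_k(PS_{u-1}P)+u\operatorname{tr}(P\xi_u).$$
Summing, for any $t_1\le s\le t_2$,
$$\tau_{k+m}(S_{t_2})+\sum_{u=s+1}^{t_2}u(r_u-k-m)_+\le\tau_k(S_s)+\omega_W(d_W-m).\tag{10}$$

**Chaining the windows.** Split $\{1,\dots,t\}$ into consecutive windows $W_1,\dots,W_J$ whose lengths, read backwards from $W_J=\{t\}$, are $1,2,4,\dots$. The first window may be shorter than this pattern requires. Then $J\le\log_2(2t)$. Write $\omega_j,d_j,m_j$ for the quantities of $W_j$, with $\omega_0=d_0=0$, and note that $\omega_{j-1}\le2\omega_j$.

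We construct integers $k_j$, starting from $k_0=0$, such that $\tau_{k_j}(S)\le\omega_jd_j$ at the end of $W_j$. Apply (10) to the whole of $W_j$ with $k=k_{j-1}$. It shows that some $u\in W_j$ has
$$r_u\le k_{j-1}+2d_{j-1}+d_j.$$
Apply (10) again with $s=u$ and $k=r_u$. Since $\tau_{r_u}(S_u)=0$, we may take
$$k_j=r_u+m_j\le k_{j-1}+2d_{j-1}+2d_j.$$
In the last window $u=t$, so $r_t\le4\sum_jd_j$.

**Bounding $d_W$.** Every projector $P$ satisfies $d_W\le\operatorname{corank}(P)+\operatorname{tr}(P\xi_W)$. Taking $P_*=\mathbf 1[K\le1]$ gives $\mathrm E[d_W]\le d_\lambda$, which proves the first claim.

For the second claim, let $r$ be the corank of $P_*$ and put $x_u=u\operatorname{tr}(P_*\xi_u)/\omega_W$. Intersect the range of $P_*$ with the kernels of those $\xi_u$ for which $x_u>a$. Projecting onto this intersection gives
$$d_W\le r+\sum_{u\in W}\min(x_u,a).$$
The summands lie in $[0,a]$, and their conditional means total at most $d_\lambda-r$. Since $e^y\le1+2y$ on $[0,1]$, the exponential Markov inequality gives $d_W\le2d_\lambda+2a\ell$ except with probability $e^{-2\ell}$. A union bound over at most $T^2$ windows finishes the proof. ∎

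### Proof of Theorem 3

Assign each eigenvalue of $K$ to a nearest breakpoint of $p$. Those within distance $\gamma$ of their breakpoint form its central band. Group the others by breakpoint, by side, and by the interval $(\beta,2\beta]$ containing their distance to it, where $\beta=2^j\gamma$ and $j\ge0$. The spectrum has diameter at most $2\|K\|$, so the number of nonempty bands is $J=O(q\log(2+\|K\|/\gamma))$.

Obtain $K^\circ$ from $K$ by moving each eigenvalue in a central band to its breakpoint. Put
$$Z^\circ=p(K^\circ),\qquad G^\circ=K^\circ-Z^\circ,\qquad E_t=Z_t-Z^\circ.$$
Both $\|K-K^\circ\|$ and $\|p(K)-Z^\circ\|$ are at most $\gamma$.

Define $G_t$ by $Z_t+\eta_tG_t=(1-\eta_t)Z_{t-1}+\eta_t\xi_t$. By optimality of the proximal step, $Z_t=\sum_iz_i\Pi_i$ and $G_t=\sum_ig_i\Pi_i$, where the $\Pi_i$ are orthogonal projectors summing to $I$ and $g_i\in\partial h(z_i)$. Monotonicity of $\partial h$ shows that
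$$f_i(x):=(z_i-p(x))(g_i-x+p(x))\ge0\quad\text{for all real }x.$$

We claim that each band, with projector $P$, has a fixed map $\mathcal M$ satisfying (a) and (b) of Lemma 1, for which
$$\mathcal M\big(P\{E_t,G_t-G^\circ\}P\big)\succeq0\quad\text{for all }t.\tag{11}$$

On a central band with breakpoint $\kappa$, the matrices $Z^\circ$ and $G^\circ$ are scalar. The argument of $\mathcal M$ then equals $2\sum_if_i(\kappa)P\Pi_iP\succeq0$, and we take $\mathcal M$ to be the identity.

On any other band, let $B$ be the restriction of $K$, let $x_0$ be the midpoint of its extreme eigenvalues, and let $\rho=\beta/2$. The interval $[x_0-2\rho,x_0+2\rho]$ contains no breakpoint, so either $p(x)$ or $x-p(x)$ is constant on it. Consequently each $f_i$ is affine there, and one of $Z^\circ,G^\circ$ is scalar on the band. Expanding gives
$$P\{E_t,G_t-G^\circ\}P=\sum_i\{f_i(B),P\Pi_iP\}.$$
Lemma 1(c) proves (11).

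Now square the identity
$$E_t+\eta_t(G_t-G^\circ)=(1-\eta_t)E_{t-1}+\eta_t(\xi_t-K^\circ),$$
compress to the band, and apply $\mathcal M$. By (11), $Q_t=\mathcal M(PE_t^2P)$ satisfies
$$Q_t\preceq(1-\eta_t)^2Q_{t-1}+\eta_t(1-\eta_t)\mathcal M\big(P\{E_{t-1},\xi_t-K^\circ\}P\big)+\eta_t^2R_t,$$
where $R_t=\mathcal M(P(\xi_t-K^\circ)^2P)$.

We have $\|PE_{t-1}\|^2\le\|Q_{t-1}\|$ and $\xi_t-K^\circ=\zeta_t+(K-K^\circ)$. So (8) holds with $\gamma_0=3\gamma$ and $D_t=(1-\eta_t)\mathcal M(P\{E_{t-1},\zeta_t\}P)$. By (7), the conditions on $D_t$ and $R_t$ in Lemma 2 hold with $b_0=3(b+\gamma)$ and $v_0=8(v+\gamma^2)$. Since $\eta_1=1$, we have $\|Q_1\|\le\|R_1\|\le b_0^2$. We may therefore take $t_0=1$ and let every $\mathcal G_t$ be the sure event.

As $T\ge\ell$, we have $\varphi_T=O(\gamma)$. A union bound over at most $n$ bands and (6) give $\|E_T\|^2\le cJ\gamma^2$ with probability at least $1-\delta$. Adding $\|Z^\circ-p(K)\|\le\gamma$ completes the proof. ∎

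### Proof of Proposition 1

Let $\xi=\mu\lambda\chi\,\mathbf e_1\mathbf e_1^\top$, where $\chi$ is Bernoulli with mean either $1/\mu$ or $(1+3\varepsilon)/\mu$. Both streams satisfy Assumption 1. The $(1,1)$ entries of their matrices $K_\lambda$ are $\lambda$ and $(1+3\varepsilon)\lambda$. Since $1+\varepsilon<(1-\varepsilon)(1+3\varepsilon)$, an output satisfying (4) identifies the stream.

The Kullback–Leibler divergence per sample is at most the $\chi^2$ divergence, which is $9\varepsilon^2/(\mu-1)\le18\varepsilon^2/\mu$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov 2009). Hence $2\delta\ge\frac12e^{-18T\varepsilon^2/\mu}$. ∎

### Proof of Proposition 2

Here $\widehat K=0$, and $S_t=w_tZ_t$ satisfies $S_t=(S_{t-1}+X_t)_+$ with $X_t=t(\xi_t-I)$.

Choose unit vectors $\mathbf v_1,\dots,\mathbf v_n$ with all pairwise inner products equal to $\theta=n^{-2/3}$. Set $V_0=B_0=0$ and
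$$V_j=\sum_{i\le j}\mathbf v_i\mathbf v_i^\top,\qquad B_j=(I-\mathbf v_j\mathbf v_j^\top)V_{j-1}(I-\mathbf v_j\mathbf v_j^\top).$$
Then $\|V_{j-1}\mathbf v_j\|^2\le\theta^2(n+n^2\theta)\le2$. It follows that
$$\|B_j-V_{j-1}\|\le3,\qquad\|B_j-V_j\|\le4,\qquad\|B_j-B_{j-1}\|\le7.$$

Let $\alpha=n^3/4$ and $X_t=0$ for $t\le2n^2$. Then run $n$ stages of $2n$ steps each. Stage $j$ has two parts.

1. Take $X_t=\alpha(B_j-B_{j-1})/n$ for $n$ steps. This moves $S_t$ from $\alpha B_{j-1}$ to $\alpha B_j$ inside the PSD cone.
2. Take $X_t=-\alpha\mathbf v_j\mathbf v_j^\top/n$ for $n$ steps. Since $B_j\mathbf v_j=0$, this leaves $S_t=\alpha B_j$.

For $t>2n^2$ we have $\|X_t\|\le7n^2/4\le t$, so $0\preceq\xi_t\preceq2I$. The partial sums of the $X_t$ are convex combinations of the matrices $\alpha(B_j-V_{j-1})$ and $\alpha(B_j-V_j)$. Hence $\|\bar\xi_t-I\|\le4\alpha/w_t\le t^{-1/2}$ for these $t$.

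Finally, $\|V_n\|=1+(n-1)\theta\ge n^{1/3}$ and $w_T\le16n^4$. Therefore
$$\|Z_T\|=\frac{\alpha\|B_n\|}{w_T}\ge\frac{n^{1/3}-4}{64n}\ge\frac{T^{-1/3}}{128}.\qquad∎$$
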